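# How Much Can a Blind Discriminator Accelerate Supervised Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wasserstein discriminator added to a supervised loss sees outputs and labels, but never an input. We ask how much such a blind discriminator can speed up training near a network that fits $n$ samples under the squared loss. Let $\kappa$ be the condition number of the tangent kernel and $\bar\kappa$ its average condition number. Sole supervision needs order $\kappa$ iterations to reduce the error tenfold. First, we show that no discriminator lowers the empirical risk summed over training. Second, we prove that every blind discriminator with $m$ parameters needs at least order $\sqrt\kappa+\bar\kappa+(1-m/n)_+\kappa$ iterations. Finally, we construct random adversarial features that attain this bound, up to a factor $\log^2\kappa$ on the middle term. Thus plain alternating training, without momentum, can reach the accelerated rate $\sqrt\kappa$, and the spectrum of the kernel decides when it does.

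## 1. Introduction

Many regression networks are trained on the sum of a supervised loss and an adversarial loss, for example in super-resolution [1]. Rout [2] asked whether the adversarial term provably improves the empirical risk and the rate of convergence. The argument in [2] compares upper bounds on gradient norms, which does not order the two methods. The sequel [3] obtains improved bounds by assuming that the discriminator's gradients stay bounded away from zero.

In the formulation of [2], the discriminator is a function of the output alone. The slow directions of supervised training, on the other hand, are eigenvectors of the tangent kernel [4], which depends on the inputs. The discriminator therefore does not know which directions need help.

Earlier analyses do not quantify this handicap. Linearization at equilibrium is a standard tool for GANs [5, 6]. It has given local rates for kernel discriminators [7] and for alternating updates [8]. Tangent kernels have also been used to describe how a discriminator reweights residuals [9]. It is known that a skew-symmetric drift designed from the Hessian can raise the continuous-time rate to the arithmetic mean of its eigenvalues [10].

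The closest work is by Wang and Chizat [11]. They obtain the arithmetic mean for min-max games whose interaction is random, independent of the curvature, and much larger than it. Our interaction passes through the generator's Jacobian, so it is weak precisely where the curvature is weak. We also count iterations and optimize over the discriminator. The harmonic mean then replaces the arithmetic mean.

We consider the following questions.

- Can a discriminator lower the empirical risk throughout training?
- Can it accelerate training without knowing the slow directions?
- If so, by how much, for which kernels, and with how many features?

### 1.1 Summary of Contributions

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of the tangent kernel, and put
$$\kappa=\frac{\lambda_n}{\lambda_1},\qquad \bar\kappa=\frac1n\sum_{i=1}^n\frac{\lambda_n}{\lambda_i}\in\Big[\frac\kappa n,\kappa\Big].$$

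- A well-conditioned discriminator gives at most a constant speed-up (Theorem 3.1).
- The empirical risk summed over training has an exact formula, and no discriminator decreases it (Theorem 4.1).
- Our main result concerns $N^*_{aug}$, the least number of iterations in which a blind discriminator with $m$ parameters can guarantee a tenfold error reduction. For every spectrum and every $m\ge1$, Theorems 4.2 and 4.3 give
$$\sqrt\kappa+\bar\kappa+\Big(1-\frac mn\Big)_+\kappa\ \lesssim\ N^*_{aug}\ \lesssim\ \sqrt\kappa+\bar\kappa\log^2(2\kappa)+\Big(1-\frac mn\Big)_+\kappa.\tag{1}$$
- The logarithm can be removed if $\bar\kappa\le\sqrt\kappa/\log^2(2\kappa)$, or if $\bar\kappa\ge\kappa^{1/2+\epsilon}$ for a fixed $\epsilon>0$.

## 2. Preliminaries

Norms are Euclidean or spectral, and $D^+$ is the pseudoinverse. The symbol $\lesssim$ hides a universal constant. Between symmetric matrices it refers to the order $\preceq$.

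The samples are $(x_i,y_i)$, $i=1,\dots,n$, with real labels. The generator $f_\theta$ is arbitrary, and may be the residual network of [2]. Write $F(\theta)=(f_\theta(x_i))_i$ and $\mathscr R(\theta)=\frac12\|F(\theta)-y\|^2$. The discriminator is $g_\psi:\mathbb R\to\mathbb R$, with $\psi\in\mathbb R^m$.

**Assumption 2.1** Both networks are smooth and the labels are distinct. There is $\theta^*$ with $F(\theta^*)=y$ at which the Jacobian $J$ of $F$ has rank $n$. There is $\psi^*$ for which $g_{\psi^*}$ is constant.

**Augmented Objective:** As in [2], the game is
$$\min_\theta\max_\psi\ V(\theta,\psi)=\mathscr R(\theta)-\sum_i\big[g_\psi(f_\theta(x_i))-g_\psi(y_i)\big].$$
Starting from $\psi_0=\psi^*$, the players alternate:
$$\psi_{t+1}=\psi_t+\eta'\nabla_\psi V(\theta_t,\psi_t),\qquad \theta_{t+1}=\theta_t-\eta\nabla_\theta V(\theta_t,\psi_{t+1}).\tag{2}$$

**Near Optimal Region:** Let $r=J(\theta-\theta^*)$, and let $B\in\mathbb R^{m\times n}$ have entries $B_{ji}=\partial_{\psi_j}g_{\psi^*}'(y_i)$. To second order, $V=\frac12\|r\|^2-(\psi-\psi^*)^\top Br$. Define
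$$K=\eta JJ^\top,\quad D=\eta'B^\top B,\quad A=K^{1/2},\quad H=D^{1/2}A,\quad S=H^\top H=ADA.$$
Put $u=A^{-1}r$, and define $w\in\operatorname{ran}D$ by $D^{1/2}w=-B^\top(\psi-\psi^*)$. The linearization of (2) is
$$w_{t+1}=w_t+Hu_t,\qquad u_{t+1}=u_t-Ku_t-H^\top w_{t+1}.\tag{3}$$
We write this as $X_{t+1}=MX_t$ for $X=(u,w)\in\mathbb R^n\times\operatorname{ran}D$. When $w_0=0$, we write $u_t=P_tu_0$.

The norm $\|u\|$ is proportional to the distance from $\theta$ to the solution set $\{r=0\}$, and the risk is $\mathscr R_t=\frac12\|Au_t\|^2$. From now on $\lambda_i$ and $v_i$ are the eigenvalues and orthonormal eigenvectors of $K$. Sole supervision is the case $D=0$.

**Definition 2.1** $N(K,D)$ is the least integer $N\ge1$ such that $\|P_t\|\le\frac1{10}$ for all $t\ge N$. It is infinite if there is no such integer.

**Definition 2.2** A discriminator and its step sizes are *blind* if they are chosen, possibly at random, from the labels and the eigenvalues of $JJ^\top$ alone. For a given spectrum, $N^*_{aug}$ is the least $N$ for which some blind choice with at most $m$ parameters has the following property: for each kernel with that spectrum, $N(K,D)\le N$ with probability at least $0.9$.

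Every positive definite kernel occurs with any labels, because we may take a linear model whose inputs are the rows of $J$.

We use two published facts about a $k\times n$ matrix $G_k$ with independent standard Gaussian entries. Here $Z$ is a standard Gaussian vector and $\tau\ge0$.

**(G1)** [12, Theorem 1.4] For a universal $c_0$ and any bounded $\mathcal T\subset\mathbb R^n$, with probability at least $1-e^{-\tau^2}$,
$$\sup_{h\in\mathcal T}\big|\|G_kh\|-\sqrt k\|h\|\big|\le c_0\Big(\mathbb E\sup_{h\in\mathcal T}Z^\top h+\tau\sup_{h\in\mathcal T}\|h\|\Big).$$

**(G2)** [13, Theorem II.13] For $k\le n$, each of the events $\|G_k\|>\sqrt n+\sqrt k+\tau$ and $s_{\min}(G_k)<\sqrt n-\sqrt k-\tau$ has probability at most $e^{-\tau^2/2}$.

## 3. Motivation

### 3.1 Only the Supervised Loss Dissipates Energy

Descent-ascent can be viewed as a damped mechanical system [14]. The energy suited to (3) is
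$$E(u,w)=u^\top Wu+\big\|w+\tfrac12Hu\big\|^2,\qquad W=I-\tfrac12K-\tfrac14S.$$

**Lemma 3.1** *If $w^+=w+Hu$ and $u^+=u-Ku-H^\top w^++A\xi$, then*
$$E(u^+,w^+)-E(u,w)=\tfrac12\|\xi\|^2-\tfrac12\|\xi-A(u+u^+)\|^2.$$

*Proof.* We have $E=\|u\|^2-\frac12\|Au\|^2+\|w\|^2+w^\top Hu$. Add the identities
$$\|u^+\|^2-\|u\|^2=(u+u^+)^\top(A\xi-Ku-H^\top w^+),\qquad \|w^+\|^2-\|w\|^2=(w+w^+)^\top Hu,$$
and substitute $2(u+u^+)^\top Ku=\|A(u+u^+)\|^2+\|Au\|^2-\|Au^+\|^2$. $\square$

**Lemma 3.2** *Each $P_t$ is symmetric. If $(P_t)$ is bounded, then $W\succeq0$, and in particular*
$$\lambda_n\le2,\qquad \lambda_n\,v_n^\top Dv_n\le4.\tag{4}$$
*If $P_t\to0$, then $W\succ0$ and $M^t\to0$.*

*Proof.* By (3), $P_{t+1}=P_t-KP_t-S\sum_{j\le t}P_j$. Hence, wherever the series converges,
$$Q(z)\sum_{t\ge0}P_tz^{-t}=z(z-1)I,\qquad Q(z)=(z-1)^2I+(z-1)K+zS.$$
For large real $z$ the sum is symmetric, so each $P_t$ is symmetric.

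If $(P_t)$ is bounded, then $Q(z)$ is invertible for all $z<-1$. It is positive definite as $z\to-\infty$, so $4W=Q(-1)\succeq0$. This gives $K\preceq2I$ and $S\preceq4I$, and thus (4).

If $P_t\to0$, the decay is exponential, because $(P_t)$ satisfies a linear recurrence. The identity then holds at $z=-1$, so $W\succ0$. Now $E$ is positive definite and nonincreasing, so all eigenvalues of $M$ have modulus at most one.

Suppose $M(u,w)=z(u,w)$ with $|z|=1$. Then (3) gives $Q(z)u=0$. Lemma 3.1, applied to real and imaginary parts, gives $(1+z)Au=0$. Together these force $u=0$. Then $H^\top w=0$, so $w=0$ because $w\in\operatorname{ran}D$. $\square$

The dissipation in Lemma 3.1 does not involve $D$. A discriminator can only help by moving the error into directions where $K$ is large, and (4) limits how strongly it can push.

### 3.2 A Well-Conditioned Discriminator Does Not Help

**Lemma 3.3** *Suppose $N=N(K,D)<\infty$.*

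*(a) $K^{-1}\preceq8(NI+N^2D)$.*

*(b) If $Sv=\sigma v$ with $\|v\|=1$ and $\sigma\le1$, then $N\,v^\top Kv\ge\frac1{100}$.*

*Proof.* By Lemma 3.2, $0\preceq W\preceq I$.

(a) Start from $(v,0)$ with any unit vector $v$. The initial energy is at most one. By Lemma 3.1,
$$\sum_t\|A(u_t+u_{t+1})\|^2\le2,\qquad \|w_t+w_{t+1}\|=2\|w_t+\tfrac12Hu_t\|\le2.$$
Sum the identity $u_t-u_{t+2}=K(u_t+u_{t+1})+H^\top(w_{t+1}+w_{t+2})$ over $t=0,2,\dots,2N-2$ and pair it with $v$. By the Cauchy–Schwarz inequality,
$$0.9\le\sqrt{2N}\,\|Av\|+2N\|Hv\|\le\sqrt6\,\big(N\|Av\|^2+N^2\|Hv\|^2\big)^{1/2}.$$
Hence $I\preceq8(NK+N^2S)$, which is equivalent to (a).

(b) Let $a=v^\top Kv$. We may assume $a\le\frac12$, so that $v^\top Wv\ge\frac12$. Choose $\tau\in[0,\pi/3]$ with $2-2\cos\tau=\sigma$, and put $\alpha_t=\cos((t+\frac12)\tau)/\cos(\tau/2)$.

If the term $Ku_t$ is deleted from (3), the solution starting from $(v,0)$ has $u$-component $\alpha_tv$. The true solution minus this one starts at zero and satisfies the system of Lemma 3.1 with $\xi_t=-\alpha_tAv$. Since $\alpha_t^2\le\frac43$, its energy is at most $\frac43aN$ for $t\le2N$.

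Since $2\cos(N\tau)\alpha_N-\alpha_{2N}=\alpha_0=1$, some $t\in\{N,2N\}$ has $|\alpha_t|\ge\frac13$. For this $t$,
$$\tfrac1{10}\ge\|W^{1/2}u_t\|\ge\tfrac1{3\sqrt2}-\sqrt{4aN/3}.$$
This gives $aN\ge\frac1{100}$. $\square$

With $D=0$, part (a) and (4) give $N\ge\kappa/16$ for every step size. The choice $\lambda_n=1$ gives $N\lesssim\kappa$. So sole supervision needs $N^*_{sup}\asymp\kappa$ iterations.

**Theorem 3.1** *If $D\succ0$ has condition number $\chi$, then $N(K,D)\ge\kappa/(200\chi)$.*

*Proof.* Assume $N<\infty$ and $\kappa\ge4\chi$, since otherwise the claim is trivial. Let $d$ be the least eigenvalue of $D$. Let $v$ be a unit eigenvector of $S$ for its least eigenvalue $\sigma$. Using (4),
$$d\,v^\top Kv\le\sigma\le v_1^\top Sv_1\le\lambda_1\chi d\le4\chi/\kappa\le1.$$
Thus $v^\top Kv\le\lambda_1\chi\le2\chi/\kappa$, and Lemma 3.3(b) applies. $\square$

According to Theorem 3.1, a discriminator that responds equally well to all errors is of little use. A useful one must be singular or ill-conditioned. The next section shows that it need not be aligned with $K$.

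## 4. A Blind Discriminator Can Accelerate Training, up to the Average Condition Number

### 4.1 Expected Empirical Risks

In continuous time, the $\mathcal H_2$ norm of saddle-point dynamics does not depend on the coupling matrix [15, Theorem 3.1]. The following is a discrete-time counterpart, in which the coupling has a cost.

**Theorem 4.1** *For any discriminator with $P_t\to0$, and any $u_0$,*
$$\sum_{t\ge0}\mathscr R^{aug}_t=\tfrac14u_0^\top\big(I-\tfrac12K-\tfrac14S\big)^{-1}u_0\ \ge\ \tfrac14u_0^\top\big(I-\tfrac12K\big)^{-1}u_0=\sum_{t\ge0}\mathscr R^{sup}_t,$$
*where both methods use the same $\eta$.*

*Proof.* Let $\mathcal E\succ0$ be the matrix of $E$, and let $L\xi=(A\xi,0)$. By Lemma 3.1, the linear map
$$\Theta:(X,\xi)\mapsto\big(MX+L\xi,\ \xi-A(u+u^+)\big)$$
preserves the form $\Omega=\operatorname{diag}(\mathcal E,\frac12I)$. Hence $\Theta\Omega^{-1}\Theta^\top=\Omega^{-1}$, whose first block reads $\mathcal E^{-1}=M\mathcal E^{-1}M^\top+2LL^\top$. Since $M^t\to0$,
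$$\mathcal E^{-1}=2\sum_tM^tLL^\top(M^t)^\top.$$
The $u$-block of $\mathcal E^{-1}$ is $W^{-1}$, by the Schur complement formula. So $W^{-1}=2\sum_tP_tKP_t$, which is the first equality. The case $D=0$ gives the last equality, and $0\prec W\preceq I-\frac12K$ gives the inequality. $\square$

Thus the inequality $\mathscr R^{aug}_t\le\mathscr R^{sup}_t$ holds at every iteration only if the two curves coincide. Any late gain is paid for at other iterations.

### 4.2 Rate of Convergence: What No Blind Discriminator Can Beat

**Theorem 4.2** *Fix the labels and the spectrum. Let the eigenvectors of $K$ be Haar distributed and independent of $(\eta,D)$, where $\operatorname{rank}D\le m$. With probability at least $0.9$,*
$$N(K,D)\gtrsim\sqrt\kappa+\bar\kappa+(1-m/n)_+\kappa.$$

*Proof.* Let $Y\succeq0$ be fixed and let $v=Z/\|Z\|$ be a uniform unit vector. Then
$$\Pr\big[v^\top Yv>\epsilon^{-1}\operatorname{tr}Y/n\big]\le\epsilon,\qquad \Pr\big[v^\top Yv<\epsilon^3\operatorname{tr}Y/n\big]\le3\epsilon.$$
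The first bound is Markov's inequality. For the second, normalize $\operatorname{tr}Y=1$ and combine $\Pr[\|Z\|^2>n/\epsilon]\le\epsilon$ with
$$\Pr[Z^\top YZ\le\epsilon^2]\le e^{1/2}\,\mathbb E\,e^{-Z^\top YZ/(2\epsilon^2)}=e^{1/2}\det(I+Y/\epsilon^2)^{-1/2}\le2\epsilon.$$

Condition on $(\eta,D)$. Let $\Pi_0$ be the projection onto $\ker D$, and let $e_1$ be a unit eigenvector of $D$ for its least eigenvalue $d$. Apply the two bounds with $\epsilon=\frac1{100}$. With probability at least $0.9$,
$$v_1^\top Dv_1\lesssim\frac{\operatorname{tr}D}n\lesssim v_n^\top Dv_n,\qquad v_1^\top\Pi_0v_1\gtrsim\Big(1-\frac mn\Big)_+,\qquad e_1^\top K^{-1}e_1\gtrsim\frac{\bar\kappa}{\lambda_n}.$$
Work on this event and assume $N<\infty$. By (4), $\lambda_n\le2$ and $\lambda_nv_1^\top Dv_1\lesssim1$. We obtain the three terms in turn.

*The square root.* Testing Lemma 3.3(a) on $v_1$ gives
$$\kappa\le8\lambda_nN+8N^2\lambda_nv_1^\top Dv_1\lesssim N^2.$$

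*The number of parameters.* Inverting Lemma 3.3(a) gives $8K\succeq(NI+N^2D)^{-1}\succeq\Pi_0/N$. Testing on $v_1$ gives $(1-m/n)_+\lesssim N\lambda_1\le2N/\kappa$.

*The average condition number.* Let $\sigma$ be the least eigenvalue of $S$. Then $\sigma\le\lambda_1v_1^\top Dv_1\lesssim1/\kappa$. We may therefore assume $\sigma\le1$, since otherwise $\bar\kappa\le\kappa\lesssim1$.

Put $\tilde v=A^{-1}e_1/\|A^{-1}e_1\|$. If $d=0$, take $v=\tilde v$, so that $Sv=0$ and $v^\top Kv=1/(e_1^\top K^{-1}e_1)$. If $d>0$, take a unit eigenvector $v$ of $S$ for $\sigma$, so that
$$d\,v^\top Kv\le v^\top Sv\le\tilde v^\top S\tilde v=d/(e_1^\top K^{-1}e_1).$$
In both cases Lemma 3.3(b) gives $100N\ge e_1^\top K^{-1}e_1\gtrsim\bar\kappa$. $\square$

Averaging over the eigenvectors gives the left side of (1). The theorem covers every architecture and every pair of step sizes.

Blindness is essential here. Let $K$ and $S$ be block diagonal, with $2\times2$ blocks $\operatorname{diag}(1,\lambda)$ and $\frac14\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. For $\lambda=1/\kappa$, this is realized by the informed choice $D=A^{-1}SA^{-1}$.

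The matrices $P_t$ depend only on $K$ and $S$, so we may take $H=S^{1/2}$ in (3). We have $W\succ0$, and no eigenvector of $S$ lies in $\ker K$. The last part of the proof of Lemma 3.2 then shows that $M$ has spectral radius below one for every $\lambda\in[0,1]$, including $\lambda=0$. By compactness $N\lesssim1$, although $\bar\kappa\ge\kappa/2$.

### 4.3 Rate of Convergence: Features That Attain the Bound

Assume $\kappa>1$, since $\kappa=1$ is trivial. Take $\eta'=1$, and choose $\eta$ so that $\lambda_n=1$. Then
$$I\preceq\kappa K,\qquad I/n\preceq\bar\kappa K,\qquad \operatorname{tr}K^{-1}=n\bar\kappa.\tag{5}$$

**Definition 4.1** Fix $\beta\in(0,\frac12]$ and set
$$\delta=\max\big\{1-\tfrac mn,\ \kappa^{-(1-\beta)/(2-\beta)}\big\},\qquad s_0=\delta^{1/(1-\beta)}.$$
Put $d_j=0$ if $\frac{j-1}n\le\delta$, and otherwise put
$$d_j=\min\Big\{1,\ \Big(\delta+\tfrac1\beta\big(\tfrac{j-1}n-\delta\big)\Big)^{1/(1-\beta)}\Big\}.$$
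Draw a Haar orthonormal basis $e_1,\dots,e_n$. For each $j$ with $d_j>0$, choose a smooth compactly supported function $\varphi_j$ with $\varphi_j'(y_i)=\sqrt{d_j}\,(e_j)_i$ for all $i$. The *multiscale discriminator* is $g_\psi=\sum_j\psi_j\varphi_j$, with $\psi^*=0$.

These features exist because the labels are distinct. There are fewer than $n(1-\delta)\le m$ of them, and $D=\sum_jd_je_je_j^\top\preceq I$. The discriminator is blind. It is also $1$-Lipschitz for $\psi$ near zero, so the Wasserstein constraint is inactive there.

**Theorem 4.3** *Let*
$$T=\delta\kappa+\frac1{s_0}+\frac{\bar\kappa}{\beta^2}\ \lesssim\ \kappa^{1/(2-\beta)}+\frac{\bar\kappa}{\beta^2}+\Big(1-\frac mn\Big)_+\kappa.$$
*There is a universal $c>0$ such that, for every kernel, the multiscale discriminator satisfies the following with probability at least $0.9$.*

*(i) $\|M^t\|\le6e^{-ct/T}$ for all $t\ge0$. In particular, $N(K,D)\lesssim T$.*

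*(ii) For all $\theta_0$ in some neighbourhood of $\theta^*$, the nonlinear iteration (2) satisfies $\mathscr R(\theta_t)\le36\kappa\,e^{-ct/T}\mathscr R(\theta_0)$ for all $t\ge0$.*

The proof rests on three lemmas. The first is the only place where randomness is used.

**Lemma 4.1** *Let $\Pi^{(k)}$ be the projection onto the span of $e_1,\dots,e_k$. With probability at least $0.9$, for all $k=1,\dots,n$,*
$$\Pi^{(k)}\lesssim\tfrac knI+\bar\kappa K,\qquad \tfrac knI\lesssim\Pi^{(k)}+\bar\kappa K.$$

*Proof.* Let $a\ge16c_0^2$ be a large universal constant. If $n\le a$, both claims follow from (5). Otherwise, obtain the $e_j$ by Gram–Schmidt from the rows of an $n\times n$ Gaussian matrix, and let $G_k$ consist of its first $k$ rows.

Put $\Sigma_k=\frac knI+a\bar\kappa K$. By (5), $\Sigma_k\succeq\frac{k+a}nI$ and $\operatorname{tr}\Sigma_k^{-1}\le n/a$. So the ellipsoid $\{h^\top\Sigma_kh\le1\}$ has radius at most $\sqrt{n/(k+a)}$ and Gaussian width at most $\sqrt{n/a}$. Apply (G1) with $\tau=\sqrt{k+a}/(4c_0)$. Except with probability $e^{-(k+a)/(16c_0^2)}$, every $h$ satisfies
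$$\Big|\tfrac1{\sqrt n}\|G_kh\|-\sqrt{\tfrac kn}\,\|h\|\Big|\le\tfrac12\sqrt{h^\top\Sigma_kh}\le\tfrac12\sqrt{\tfrac kn}\,\|h\|+\tfrac12\sqrt{a\bar\kappa}\,\|Ah\|.$$

By (G2), except with probability $e^{-n/2}+e^{-n/32}$, we have $\|G_n\|\le3\sqrt n$ and $s_{\min}(G_{\lfloor n/16\rfloor})\ge\sqrt n/2$. For large $a$, all these failure probabilities sum to at most $0.1$.

Since $G_k=G_k\Pi^{(k)}$, we get $\|G_kh\|\le3\sqrt n\,\|\Pi^{(k)}h\|$ for all $k$. This proves the second claim. For $k\le n/16$ we also get $\|G_kh\|\ge\frac12\sqrt n\,\|\Pi^{(k)}h\|$, which proves the first. For $k>n/16$ the first claim is trivial. $\square$

From now on we work on this event. Let $\Pi_s$ be the spectral projection of $D$ for $[0,s]$, and put $R_s=D^+(I-\Pi_s)$. By construction, $\Pi_{s_0}=\Pi_0$ is the projection onto $\ker D$.

**Lemma 4.2** *For each $s\in[s_0,1)$ there is $\gamma_s\in[1,1/\beta]$, with $\gamma_s/s\le T$, such that*
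$$R_s\lesssim\frac{\gamma_s}s\,(\Pi_s+\bar\kappa K).\tag{6}$$
*Moreover,*
$$\Pi_0\lesssim TK,\qquad D^+\lesssim T^2K.\tag{7}$$

*Proof.* Put $\nu(s)=(1-\beta)\delta+\beta s^{1-\beta}$. Then $d_j\le s$ exactly when $\frac{j-1}n\le\nu(s)$. So $\Pi_s=\Pi^{(k)}$ for a $k$ with $\nu(s)\le k/n\le\nu(s)+1/n$. Lemma 4.1 and (5) give
$$\Pi_s\lesssim\nu(s)I+\bar\kappa K,\qquad \nu(s)I\lesssim\Pi_s+\bar\kappa K.\tag{8}$$

Let $\gamma_s=s^{1-\beta}/\nu(s)$. Since $\delta\le s^{1-\beta}$, we have $1\le\gamma_s\le1/\beta$. The function $\gamma_s/s=s^{-\beta}/\nu(s)$ is decreasing, and it equals $1/s_0\le T$ at $s_0$.

The identity $1/d=1+\int_d^1\tau^{-2}\,d\tau$ and the first half of (8) give
$$R_s\preceq I+\int_s^1\Pi_\tau\,\frac{d\tau}{\tau^2}\lesssim\Big(\frac\delta s+s^{-\beta}\Big)I+\frac{\bar\kappa}sK\preceq2\,\frac{\gamma_s}s\,\nu(s)I+\frac{\bar\kappa}sK.$$
The second half of (8) now yields (6).

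At $s=s_0$, (8) and (5) give $\Pi_0\lesssim(\delta\kappa+\bar\kappa)K\preceq TK$. Then (6) gives $D^+=R_{s_0}\lesssim T^2K$. $\square$

**Lemma 4.3** *For every $|z|=1$, the matrix $zI-M$ is invertible and $\|(zI-M)^{-1}\|\lesssim T$.*

*Proof.* Let $X=(u,w')$ be a complex unit vector, and let $(zI-M)X=(p_0,q)$. Write $z=e^{i\tau}$ with $|\tau|\le\pi$, and put
$$\zeta=e^{-i\tau/2},\qquad \omega=2\sin(\tau/2),\qquad w=w'/\zeta,\qquad p=\zeta(p_0+H^\top q).$$
Then (3) gives
$$i\omega w-Hu=q,\qquad i\omega u+\zeta Ku+H^\top w=p.\tag{9}$$
Since $\|H\|\le1$, we have $\|(p,q)\|\le2\|(p_0,q)\|$. It therefore suffices to show that every positive $\varepsilon\ge\|(p,q)\|$ satisfies $\varepsilon T\gtrsim1$. We may assume $\varepsilon T\le1$.

The map $(u,w)\mapsto(\zeta Ku+H^\top w,-Hu)$ has norm at most $(1+\sqrt5)/2$. So $|\omega|\ge\sqrt3$ implies $\varepsilon\ge0.1$, and we are done. Assume instead that $|\omega|<\sqrt3$, so that $\operatorname{Re}\zeta\ge\frac12$.

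Put $r=Au$. From (9),
$$i\omega(\|u\|^2-\|w\|^2)+\zeta\|r\|^2=u^*p+q^*w.$$
Taking the real part and then the modulus gives
$$\|r\|^2\le2\varepsilon,\qquad |\omega|\,\big|\|u\|^2-\|w\|^2\big|\le3\varepsilon.\tag{10}$$

*Step 1: $w$ is small.* Put $h=\zeta r+D^{1/2}w$. By (9), $\|Ah\|\le|\omega|+\varepsilon$. For $s\in[s_0,1)$,
$$\|(I-\Pi_s)w\|^2=(h-\zeta r)^*R_s(h-\zeta r)\le2h^*R_sh+2\|r\|^2/s,$$
$$\|\Pi_sh\|^2\le2\|r\|^2+2s\|\Pi_sw\|^2.$$
Combining these with (6) and (10), and using $\bar\kappa\varepsilon\le1$,
$$\|w\|^2\lesssim\gamma_s\|\Pi_sw\|^2+\frac{\gamma_s}s\big(\varepsilon+\bar\kappa\varepsilon^2+\bar\kappa\omega^2\big)\lesssim\frac1\beta\Big(\|\Pi_sw\|^2+\frac{\bar\kappa\omega^2}s\Big)+\varepsilon T.\tag{11}$$
The first equation of (9) reads $i\omega w=D^{1/2}r+q$. Since $\varepsilon\le1/T\le s_0$, it gives
$$\omega^2\|\Pi_sw\|^2\le2s\|r\|^2+2\varepsilon^2\le6s\varepsilon\qquad(s_0\le s\le1).\tag{12}$$

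Let $s_*=\omega^2\sqrt{\bar\kappa/\varepsilon}$. There are three cases.

- If $s_*<s_0$, use (11) with $s=s_0$. Here $\Pi_{s_0}w=0$ and $\bar\kappa\omega^2/s_0\le\sqrt{\bar\kappa\varepsilon}$.
- If $s_0\le s_*<1$, use (11) and (12) with $s=s_*$. Both terms in the last bracket of (11) are $\lesssim\sqrt{\bar\kappa\varepsilon}$.
- If $s_*\ge1$, use (12) with $s=1$. This gives $\|w\|^2\le6\varepsilon/\omega^2\le6\sqrt{\bar\kappa\varepsilon}$.

In every case $\|w\|^2\lesssim\sqrt{\bar\kappa\varepsilon}/\beta+\varepsilon T\lesssim\sqrt{\varepsilon T}$. If $\|w\|^2>\frac14$, we are done.

*Step 2: $u$ is small.* Otherwise $\|u\|^2\ge\frac34$, and (10) gives $|\omega|\le6\varepsilon$. The first equation of (9) gives
$$u=A^{-1}\Pi_0r+A^{-1}(D^+)^{1/2}(i\omega w-q).$$
By (7), $\|A^{-1}\Pi_0\|\lesssim\sqrt T$ and $\|A^{-1}(D^+)^{1/2}\|\lesssim T$. Hence
$$1\lesssim\|u\|\lesssim\sqrt{\varepsilon T}+\varepsilon T,$$
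so $\varepsilon T\gtrsim1$. $\square$

*Proof of Theorem 4.3.* (i) We use a discrete version of the cutoff argument for the Gearhart–Prüss theorem [16]. Since $\|K\|\le1$ and $\|H\|\le1$, we have $\frac16\|X\|^2\le E(X)\le\frac32\|X\|^2$. By Lemma 3.1, $\|X_t\|\le3\|X_j\|$ whenever $j\le t$.

Let $\Gamma\lesssim T$ be the bound in Lemma 4.3. Put $k=\lceil32\Gamma\rceil$ and $b_t=\min(t,2k-t)_+$. The finitely supported sequence $Y_t=b_tX_t$ satisfies $Y_{t+1}-MY_t=(b_{t+1}-b_t)X_{t+1}$. By Parseval's identity,
$$\frac{2k^3}{27}\|X_{2k}\|^2\le\sum_tb_t^2\|X_t\|^2\le\Gamma^2\sum_{t=1}^{2k}\|X_t\|^2\le18k\,\Gamma^2\|X_0\|^2.$$
Thus $\|M^{2k}\|\le16\Gamma/k\le\frac12$, and so $\|M^t\|\le6\cdot2^{-t/(2k)}$.

(ii) Define $X$ as before, but with the true residual $r=F(\theta)-y$. By Taylor's theorem, one step of (2) gives
$$X^+=MX+O\big((\|\theta-\theta^*\|+\|X\|)\,\|X\|\big),\qquad \|\theta^+-\theta\|=O(\|X\|).$$
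The norm $\|X\|_*=\sup_te^{ct/T}\|M^tX\|$ lies between $\|X\|$ and $6\|X\|$, and $M$ contracts it by $e^{-c/T}$. In a small neighbourhood of $(\theta^*,0)$, the true step therefore contracts it by $e^{-c/(2T)}$.

While the iterates stay in this neighbourhood, the total movement of $\theta$ is $O(\|X_0\|)$. By induction they never leave it, provided $\theta_0$ is close enough to $\theta^*$. Hence $\|X_t\|\le6e^{-ct/(2T)}\|u_0\|$. Finally, $2\mathscr R(\theta_t)\le\|X_t\|^2$ and $\|u_0\|^2\le2\kappa\,\mathscr R(\theta_0)$. $\square$

We have $\frac1{2-\beta}\le\frac12+\frac\beta3$. So the choice $\beta=1/(2+\log\kappa)$ gives the right side of (1). If $\bar\kappa\ge\kappa^{1/2+\epsilon}$, the choice $\beta=\epsilon$ matches Theorem 4.2 up to a factor $O(\epsilon^{-2})$.

The result separates spectra that have the same condition number. The following examples take $m=n$.

- **A few slow directions.** Suppose all but $k$ eigenvalues are comparable to $\lambda_n$, where $k\le n/(\sqrt\kappa\log^2(2\kappa))$. Then $N^*_{aug}\asymp\sqrt\kappa$, the order attained by Polyak's momentum method [17].
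- **A hard edge.** If $\lambda_i\propto i^2$, then $\kappa=n^2$ and $\bar\kappa\asymp n$. Hence $n\lesssim N^*_{aug}\lesssim n\log^2n$, whereas $N^*_{sup}\asymp n^2$.
- **Power-law decay.** If the $i$-th largest eigenvalue is proportional to $i^{-\alpha}$, then $\bar\kappa\ge\kappa/(1+\alpha)$. No blind discriminator gains more than a factor $O(1+\alpha)$.

For every spectrum, a speed-up by a factor $\rho$ requires $m\ge n(1-O(1/\rho))$, that is, nearly one parameter per sample.

## 5. Conclusion

We determined how much a discriminator that never sees the inputs can accelerate supervised learning near an interpolating solution. It cannot lower the cumulative risk. It can reduce the iteration count from $\kappa$ to about $\sqrt\kappa+\bar\kappa$, and no further. To do so it must have nearly as many parameters as there are samples, and it must be singular or ill-conditioned.

The results are local. They concern the squared loss, constant step sizes, and a discriminator without weight decay or gradient penalty. The lower bound is for a tenfold error reduction rather than for the asymptotic rate. When $\bar\kappa=\kappa^{1/2+o(1)}$, our two bounds can differ by up to a factor of order $\log^2\kappa$, and we have not determined whether this factor is necessary.
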